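\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dlog}{\operatorname{dlog}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{The Multivariate Normal Integral as One Integral of Logarithmic Dimension with a Closed-Form Integrand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Owen's $T$ function reduces the bivariate normal integral to single integrals, and Plackett's formula reduces the $d$-variate one to integrals in $\lfloor d/2\rfloor$ variables. It is proved that $\lceil\log_2(d+3)\rceil-2$ variables in total suffice, for every $d\ge 2$, all finite limits and all positive definite correlation matrices. The result is one absolutely convergent integral over a cube. Its integrand is a finite expression in $\pi$, piecewise algebraic functions, logarithms, arctangents, exponentials and the univariate normal distribution function, with no further inner integrals or series. A double integral thus covers $13$ variates and a triple integral $29$. When all limits are zero, a single integral covers $11$ variates. The proof presents the normal integral as an iterated arctangent modified by a regularized gamma function, and shows that one integration variable pays for halving the weight of a multiple polylogarithm. The size of the integrand grows rapidly with $d$, and neither optimality of the dimension nor practical speed is claimed.
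\end{abstract}

\noindent\emph{Keywords}: multivariate normal integral, Owen's $T$ function, reduction formula, multiple polylogarithm, recursion.

\section{Introduction}

Let $\varphi$ and $\Phi$ denote the density and the cumulative distribution function (cdf) of the standard normal law. For $x\in\mathbb{R}^d$ and a positive definite correlation matrix $R=(\varrho_{ij})$, the $d$-variate normal integral is
\begin{equation}\label{PhiR}
   \Phi_R^d(x)=\tfrac{1}{\sqrt{(2\pi)^d\det R}}\int_{-\infty}^{x_1}\dotsi\int_{-\infty}^{x_d}e^{-\frac12 y^\top R^{-1}y}\,\dd y_d\dotsm\dd y_1 .
\end{equation}
Let $P(a,q)$ be the lower regularized gamma function. Only two of its cases will be needed,
\begin{equation}\label{Gamma}
   P(1,q)=1-e^{-q}\quad\text{and}\quad P(\tfrac12,q)=2\,\Phi(\sqrt{2q}\,)-1 .
\end{equation}
\citet{Owen1956} reduced the case $d=2$ to his function $T$, which satisfies
\begin{equation}\label{Owen}
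   \tfrac{\arctan r}{2\pi}-T(h,r)=\tfrac{1}{2\pi}\int_0^r P\big(1,\tfrac12h^2(1+t^2)\big)\,\dd\arctan t .
\end{equation}
\citet{Komelj2023} showed that the same quantity is obtained from Euler's series for $\frac{\arctan r}{2\pi}$ by multiplying each term by a regularized gamma function. In both forms, an arctangent modified by gamma factors gives the integral with nonzero limits. Here this view is carried over to every $d$ and applied to the question behind all reduction formulas: how many integration variables have to remain in \eqref{PhiR} if the integrand is to be in closed form?

The question has a long history \citep[see][]{Genz2009}. Single integrals are classical for $d=3$ \citep{Steck1958,Drezner1994}. In higher dimensions they are known for special parameters, e.g.\ for correlations of product form \citep{Curnow1962}, for the related orthocentric cones \citep{Kabluchko2025}, and for the fourth power of the normal tail \citep{Simon2002}. For general parameters, the transformation of \citet{Genz1992} leaves $d-1$ variables, and the formula of \citet{Plackett1954}, implemented recursively by \citet{Gassmann2003}, leaves $\lfloor d/2\rfloor$. If $x=0$, one more can be removed, which gives single, double and triple integrals for $d\le5$, $d\le7$ and $d\le9$ respectively \citep{Childs1967,Sun1988}. We know of no earlier general formula in which the number of variables grows more slowly than a multiple of $d$.

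The main result of this paper, Theorem \ref{TheoremMain}, states that for $d\ge2$ and all $x$ and $R$ as above
\begin{equation}\label{Main}
   \Phi_R^d(x)=\int_{(0,1)^m}W_d(x,R,t)\,\dd t,\qquad m=\lceil\log_2(d+3)\rceil-2 .
\end{equation}
Here $W_d$ is a polynomial with rational coefficients in $\frac1\pi$, in piecewise algebraic functions of $(x,R,t)$, and in the values of $\log$, $\arctan$, $\exp$ and $\Phi$ at such functions. The number $m$ counts all integration variables and should not be confused with a depth of nesting. An iterated integral can be cut in the middle and written as a single integral of a product of two shorter ones, a device used for Feynman integrals \citep{CaronHuot2014}. Repeating the cut makes the nesting shallow, but the total number of variables stays proportional to the original one.

The proof passes through multiple polylogarithms, and the closest earlier work is found there. \citet{Rudenko2023} proved that, up to products, a multiple polylogarithm can be expressed by those whose depth is at most half of its weight. From the same construction he obtained a formula for volumes of orthoschemes, which makes explicit the fact, going back to \citet{Bohm1964}, that these volumes are polylogarithms. \citet{Charlton2025} reduced the polylogarithms of a given depth to the functions $\mathrm{Li}_{a,1,\dots,1}$. These two reductions, which are identities in Hopf algebras, suggested the halving step used below. Our Lemma \ref{LemmaLine} plays the part of Rudenko's quadrangulation formula, and Theorem \ref{TheoremV} is a version of the result of B\"ohm and Rudenko. The new ingredients are a direct proof of the halving for actual functions, valid also at degenerate arguments, its repetition with absolute convergence preserved, and its application to \eqref{PhiR}. None of these three papers is needed in the proofs.

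Section \ref{sec:Background} recalls a classical expansion of \eqref{PhiR} and introduces three classes of functions. Section \ref{sec:Auxiliary} contains four lemmas, among them the recursion on which the method rests. In Section \ref{sec:Main}, the logarithmic bound is proved first for polylogarithms and then for the normal integral. Sections \ref{sec:Recursion} and \ref{sec:Numeric} summarize the construction, check special cases and describe its practical limits.

\section{Background results}\label{sec:Background}

For $s_0<s_1<\dots<s_k$ and $\tau\in[0,\infty]$, put $a_j=\sqrt{s_j-s_{j-1}}$ and
\begin{equation}\label{G}
   G(s_0,\dots,s_k;\tau)=\int_{\tau>t_1>\dots>t_k>0}\;\prod_{j=1}^k a_j\,\varphi(a_jt_j)\,\dd t_j ,
\end{equation}
with $G(s_0;\tau)=1$. This is the normal measure of an orthoscheme with a vertex at the origin. Conditioning on one variate gives
\begin{equation*}
   \tfrac{\dd}{\dd\tau}\,\Phi_R^d(\tau x)=\sum_{i=1}^d x_i\,\varphi(\tau x_i)\,\Phi_{R^{(i)}}^{d-1}(\tau x^{(i)}),\qquad
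   x_j^{(i)}=\tfrac{x_j-\varrho_{ij}x_i}{\sqrt{1-\varrho_{ij}^2}}\quad(j\ne i),
\end{equation*}
where $R^{(i)}$ is the partial correlation matrix and $\Phi^0=1$. Integrating from $0$ and repeating, we get
\begin{equation}\label{Expansion}
   \Phi_R^d(\tau x)=\Phi_R^d(0)+\sum_{k=1}^d\;\sum_{i_1,\dots,i_k}\pm\,G(0,s_1,\dots,s_k;\tau)\;\Phi_{R^{(i_1,\dots,i_k)}}^{d-k}(0).
\end{equation}
The inner sum runs over sequences of distinct indices for which none of the $k$ numbers $x_{i_1},x_{i_2}^{(i_1)},x_{i_3}^{(i_1,i_2)},\dots$ is zero. The sign is that of their product, and $s_j$ is the sum of the squares of the first $j$ of them.

A set is called \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities with rational coefficients, where $\mathbb{C}$ is identified with $\mathbb{R}^2$. A function is semialgebraic if its graph is. This is the precise meaning of ``piecewise algebraic''; continuity is not required. Two standard facts will be used \citep[Chapters 2 and 6]{Dries1998}: whatever is defined from semialgebraic data by a first-order formula is semialgebraic, and a point can be chosen semialgebraically from each member of a semialgebraic family of nonempty sets. In the sequel, all data are semialgebraic functions of a parameter $z$ in a semialgebraic set $S$. A statement holds \emph{piecewise} if it holds on each member of a finite semialgebraic partition of $S$. Case distinctions, such as whether two data are equal, are made by such partitions without further comment.

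For $1$-forms $\chi_1,\dots,\chi_k$ and a path $\gamma$ parametrized by $[0,1]$, write
\begin{equation*}
   \int_\gamma\chi_1\dotsm\chi_k=\int_{\Delta_k}\prod_{j=1}^k(\gamma^*\chi_j)(t_j),\qquad\Delta_k=\{0<t_1<\dots<t_k<1\},
\end{equation*}
the empty integral being $1$. The symbol $\int_u^v$ refers to a straight segment. By \citet{Chen1977}, the product of two such integrals along one path is the sum over all shuffles of their forms, and if $\gamma$ consists of $\gamma_1$ followed by $\gamma_2$, then
\begin{equation}\label{Chen}
   \int_\gamma\chi_1\dotsm\chi_k=\sum_{j=0}^k\int_{\gamma_1}\chi_1\dotsm\chi_j\int_{\gamma_2}\chi_{j+1}\dotsm\chi_k .
\end{equation}
Let $B=\mathbb{C}\setminus(-\infty,-1]$ and $\omega_\beta=\dlog(1+\beta t)$ for $\beta\in B$. The integral
\begin{equation*}
   L(\beta_1,\dots,\beta_k)=\int_0^1\omega_{\beta_1}\dotsm\omega_{\beta_k}
\end{equation*}
is a multiple polylogarithm of weight $k$. With $\Log$ denoting the principal logarithm and $\mathbb{K}=\mathbb{Q}[\mathrm{i},\frac1\pi]$, define the following classes of functions on $S$.
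\begin{itemize}
   \item $\cL_k(S)$ consists of the functions which are piecewise $\mathbb{K}$-linear combinations of $L(\beta_1,\dots,\beta_j)$ with $0\le j\le k$ and semialgebraic $\beta_i\colon S\to B$.
   \item $\cE(S)$ is the $\mathbb{K}$-algebra generated by the complex semialgebraic functions $g$ and, for nowhere vanishing $g$, the functions $\Log g$.
   \item $\cI_m(S)$ consists of the functions $\int_{(0,1)^m}E(z,t)\,\dd t$ for which $E\in\cE(S\times(0,1)^m)$ and $\int_{(0,1)^m}\abs{E(z,t)}\,\dd t$ is moderate. A function is \emph{moderate} if its absolute value is at most $(\log g)^K$ for some semialgebraic $g\ge3$ and some $K\in\mathbb{N}$.
\end{itemize}
The set $S$ is omitted when it is clear. All three classes are preserved by semialgebraic substitutions, and membership can be checked piecewise. Sums and products of moderate functions are moderate, and so is every $\Log g$. Hence
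\begin{equation*}
   \cL_1\subset\cI_0,\qquad\cI_m\subset\cI_{m+1},\qquad\cI_0\,\cI_m\subset\cI_m,\qquad\cL_j\,\cL_k\subset\cL_{j+k},
\end{equation*}
the last by shuffling. By \eqref{Chen}, an iterated integral of $k$ forms $\dlog(\text{affine function})$ belongs to $\cL_k$ if it is taken along a polygonal path which has a bounded number of vertices and avoids the zeros of these functions.

The argument of $1+\beta t$ is monotone in $t$. If $\beta\notin\mathbb{R}$ and $N\in\mathbb{N}$, cut $[0,1]$ at the at most $N$ points where $(1+\beta t)^N$ is real. When a piece is rescaled to $[0,1]$, the form $\omega_\beta$ becomes $\omega_{\beta'}$ with
\begin{equation}\label{Cut}
   \abs{\arg(1+\beta')}\le\tfrac{\pi}{N}.
\end{equation}
Real $\beta$ need no cuts, and further cuts preserve \eqref{Cut}.

\section{Auxiliary results}\label{sec:Auxiliary}

The first lemma takes care of absolute convergence when a variable is added.

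\begin{lemma}\label{LemmaInt}
Let $M\ge0$ be measurable and moderate on $S\times(0,1)$, and let $\beta\colon S\to B$ be semialgebraic. Then $\int_0^1M\,\abs{\omega_\beta}$ is moderate on $S$.

Consequently, let $F\in\cI_m(S\times(0,1))$ and $\xi=E\,\dd t$ with $E\in\cE(S\times(0,1))$. If $\abs{\xi}\le M\sum_j\abs{\omega_{\beta_j}}$ for finitely many such $\beta_j$, then $\int_0^1F\,\xi\in\cI_{m+1}(S)$.
\end{lemma}

\begin{proof}
We may assume $M=(\log g)^K$ and $\beta\ne0$. The graph of $g$ is described by the signs of finitely many polynomials in $(z,t,y)$. At each $(z,t)$, one of them is a nonzero polynomial in $y$ with the root $g(z,t)$, since otherwise the graph would contain a vertical interval. Cauchy's bound for roots gives
\begin{equation*}
   \log g(z,t)\le1+2\sum_q\big\lvert\log\abs{q(z,t)}\big\rvert,
\end{equation*}
where $q$ runs over those coefficients of these polynomials which do not vanish at $(z,t)$. Piecewise in $z$, each $q$ is either zero for all $t$ or equal to $c(z)\prod_j(t-r_j(z))$ with semialgebraic $c\ne0$ and $r_j$. It therefore suffices to estimate $\int_0^1\big\lvert\log\abs{t-r}\big\rvert^K\abs{\omega_\beta}$ for $K\ge0$ and semialgebraic $r$.

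Let $\delta$ be the smaller of $\frac12$ and the distance from $-\frac1\beta$ to $[0,1]$. Then $\abs{\omega_\beta}\le\frac{\dd t}{\delta}$ and $\int_0^1\abs{\omega_\beta}\le2\,(1+\abs{\log\delta})$. The set where $\abs{t-r}<\delta$ contributes at most $\frac2\delta\int_0^\delta\abs{\log y}^K\,\dd y\le C_K(1+\abs{\log\delta})^K$. Elsewhere $\big\lvert\log\abs{t-r}\big\rvert\le\abs{\log\delta}+\log(1+\abs{r})$. Both contributions are moderate. The second assertion follows from the first and Fubini's theorem.
\end{proof}

The second lemma shows that poles at the initial point of the path lead to no new functions and no new constants.

\begin{lemma}\label{LemmaStart}
Let $b_1,\dots,b_k$ be semialgebraic with $b_1\ne0$ and $b_i\notin(0,1]$ for all $i$. Then
\begin{equation*}
   I(b)=\int_0^1\dlog(t-b_1)\dotsm\dlog(t-b_k)\in\cL_k .
\end{equation*}
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Put $b_0=0$ and $b_{k+1}=1$, and call the set of equalities among $b_0,\dots,b_k$ the pattern of $b$. On the admissible tuples with a fixed pattern, the well-known differential equation \citep{Goncharov2001} reads
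\begin{equation}\label{Diff}
   \dd I(b)=\sum_{i=1}^kI(b_1,\dots,\widehat{b_i},\dots,b_k)\,\big(\dlog(b_{i+1}-b_i)-\dlog(b_{i-1}-b_i)\big),
\end{equation}
where $\dlog0$ means $0$ and the term $i=1$ is absent if $b_2=0$. It is obtained by using $\frac{\partial}{\partial b_i}\frac{1}{t_i-b_i}=-\frac{\partial}{\partial t_i}\frac{1}{t_i-b_i}$ for the nonzero entries, integrating over $t_i$ and taking partial fractions; the double poles from equal neighbors cancel. All shorter tuples in \eqref{Diff} are admissible.

Let $b$ and $b'$ have the same pattern, with $r$ distinct nonzero entries. Any two points outside the union of $[0,1]$ and a finite set can be joined outside this union by three segments. Moving the $r$ values one at a time, first to auxiliary positions and then to their targets, we join $b$ to $b'$ by at most $6r$ segments along which admissibility and the pattern are kept. Choose such a path semialgebraically and integrate \eqref{Diff} along it repeatedly. This writes $I(b')-I(b)$ as a sum of products of an element of $\cL_j$, $j\ge1$, and the value of $I$ at an admissible subtuple of $b$ of length $k-j$. By induction,
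\begin{equation}\label{Same}
   I(b')-I(b)\in\cL_k .
\end{equation}
Replacing $t$ by $t^2$ gives
\begin{equation*}
   I(b)=\sum_{\pm}I\big(\pm\sqrt{b_1},\dots,\pm\sqrt{b_k}\,\big),
\end{equation*}
with $2^k$ admissible terms. Those in which equal nonzero entries receive equal signs have the pattern of $b$, and their number $N$ is at least $2$. The others have more than $r$ distinct nonzero entries, so by downward induction on $r\le k$ they belong to $\cL_k$. Now \eqref{Same} implies $(1-N)\,I(b)\in\cL_k$.
\end{proof}

We turn to the recursion. Let $D=\{\zeta\in\mathbb{C}:\re\zeta>0\}$ and $n\ge0$, and let $\beta_0,\dots,\beta_n\in B$ satisfy
\begin{equation}\label{Narrow}
   \sum_{i=0}^n\abs{\arg(1+\beta_i)}<\pi .
\end{equation}
Put $\ell_i(t)=1+\beta_it$ and $w_i=\ell_{i-1}/\ell_i$. On $\Delta_n$, with $t_0=0$ and $t_{n+1}=1$, define
\begin{equation}\label{Z}
   y_i=\int_{t_i}^{t_{i+1}}\omega_{\beta_i}\quad\text{and}\quad Z=e^{\frac12(y_0+\dots+y_n)},\quad\text{so that}\quad Z^2=\ell_n(1)\prod_{i=1}^nw_i(t_i).
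\end{equation}
By \eqref{Narrow}, $Z\in D$ and $2\Log Z=y_0+\dots+y_n$ on the closed simplex. A \emph{functional of order $n$} assigns to a holomorphic function $f$ on $D$ the number
\begin{equation}\label{Mu}
   \mu(f)=\int_{\Delta_n}f(Z)\,\chi_1(t_1)\dotsm\chi_n(t_n),
\end{equation}
where each $\chi_i$ is an integer combination of forms $\omega_\alpha$, $\alpha\in B$. Note that $\mu(1)\in\cL_n$, and that $\mu(f)=f(\sqrt{1+\beta_0}\,)$ if $n=0$.

Call $\mu$ \emph{basic} if, for every $i$ with $\beta_{i-1}\ne\beta_i$, we have $\chi_i=\dlog(w_i-c_i)$ with some $c_i\notin w_i([0,1])$. For the other $i$ we have $w_i=1$; there we put $c_i=1$ and leave $\chi_i$ arbitrary. The \emph{pole} of a basic functional is the principal square root
\begin{equation*}
   p=\sqrt{\ell_n(1)\,c_1\dotsm c_n},\qquad\re p\ge0 .
\end{equation*}
Every functional is an integer combination of basic ones. Indeed, if $\beta_{i-1}\ne\beta_i$, then $1+\alpha t$ and $1$ are linear combinations of $\ell_{i-1}$ and $\ell_i$ without zeros in $[0,1]$. Hence $1+\alpha t$ is a constant multiple of $\frac{w_i-c}{w_i-c'}$, where either factor may be absent and $c,c'\notin w_i([0,1])$.

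For $\re p\ge0$, let
\begin{equation*}
   \sigma_p=\dlog(\zeta^2-p^2)\qquad\text{and}\qquad f^*(p)=
   \begin{cases}
      f(p),&\text{if }\re p>0,\\
      0,&\text{if }\re p=0.
   \end{cases}
\end{equation*}
Since $-p\notin D$, the form $(f-f^*(p))\,\sigma_p$ is holomorphic on $D$.

\begin{lemma}\label{LemmaRec}
Let $\mu$ be a basic functional of order $n\ge1$ with the pole $p$. There is an integer combination $\partial\mu$ of functionals of order $n-1$ such that $\mu(f)=\partial\mu(F)$ whenever $f$ and $F$ are holomorphic on $D$ and $\dd F=f\,\sigma_p$.
\end{lemma}

\begin{proof}
The assumption means $f(Z)=\big(1-\frac{p^2}{Z^2}\big)\frac12ZF'(Z)$. By \eqref{Z} and telescoping,
\begin{equation*}
   1-\tfrac{p^2}{Z^2}=1-\prod_{i=1}^n\tfrac{c_i}{w_i}=\sum_{i=1}^n\big(1-\tfrac{c_i}{w_i}\big)\prod_{j>i}\tfrac{c_j}{w_j},
\end{equation*}
where $w_i=w_i(t_i)$. For both kinds of indices, $\big(1-\frac{c_i}{w_i}\big)\chi_i=\dlog w_i$ and therefore $\frac{c_i}{w_i}\chi_i=\chi_i-\dlog w_i$. Moreover, $\frac12ZF'(Z)\dlog w_i=\frac{\partial F(Z)}{\partial t_i}\,\dd t_i$. It follows that
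\begin{equation}\label{Rec}
   \mu(f)=\sum_{i=1}^n\int_{\Delta_{n-1}}\Big[F(Z)\Big]_{t_i=t_{i-1}}^{t_i=t_{i+1}}\;\prod_{j<i}\chi_j(t_j)\prod_{j>i}(\chi_j-\dlog w_j)(t_j),
\end{equation}
the $i^{th}$ integral being taken over the variables other than $t_i$. At $t_i=t_{i+1}$ we have $y_i=0$, and $Z$ becomes the function \eqref{Z} of the list with $\beta_i$ deleted. At $t_i=t_{i-1}$, the same holds with $\beta_{i-1}$ deleted. Deletion preserves \eqref{Narrow}, and $\dlog w_j=\omega_{\beta_{j-1}}-\omega_{\beta_j}$. Thus the right side of \eqref{Rec} has the required form.
\end{proof}

Solving this recursion moves \eqref{Mu} to the $\zeta$-plane, where $f$ depends on only one integration variable.

\begin{lemma}\label{LemmaLine}
Let $\mu$ be a basic functional of order $n\ge1$ with the pole $p$. Piecewise, for all $f$ holomorphic on $D$,
\begin{equation}\label{Line}
   \mu(f)=f^*(p)\,\mu(1)+\sum A\int_v^{\zeta_0}\xi\,\sigma_{p_2}\dotsm\sigma_{p_j},\qquad\xi=(f-f^*(p))\,\sigma_p .
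\end{equation}
The sum is finite. In each term, $1\le j\le n$ and $A\in\cL_{n-j}$, the points $v\ne\zeta_0$ lie in $D$, $\re p_i\ge0$, and the half-open segment $(v,\zeta_0]$ contains none of $p,p_2,\dots,p_j$. All points are semialgebraic, and neither they nor $A$ depend on $f$.
\end{lemma}

\begin{proof}
Write $\partial\mu$ as a combination of basic functionals, apply $\partial$ to each of them, and continue down to order $0$. Let $\Pi$ be the finite set consisting of all poles met in this way, including $p_1=p$, and of the numbers $\sqrt{1+\beta_i}$. Choose $\zeta_0\in D\setminus\Pi$ on no line through two distinct points of $\Pi$. Then $(v,\zeta_0]$ misses $\Pi$ for every $v\in\Pi\cap D$.

For a sequence $p_1,p_2,\dots$ of successive poles, define holomorphic functions on $D$ by
\begin{equation*}
   F_0=f\quad\text{and}\quad F_j(\zeta)=\int_{\zeta_0}^\zeta\big(F_{j-1}-F_{j-1}^*(p_j)\big)\,\sigma_{p_j}.
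\end{equation*}
If $\mu'$ is basic of order $n-j\ge1$ with the pole $p_{j+1}$, Lemma \ref{LemmaRec} gives
\begin{equation*}
   \mu'(F_j)=F_j^*(p_{j+1})\,\mu'(1)+\partial\mu'(F_{j+1}).
\end{equation*}
Hence $\mu(f)-f^*(p)\,\mu(1)$ is a sum of terms $A\,F_j(v)$ with $1\le j\le n$, $A\in\cL_{n-j}$ and $v\in\Pi\cap D$.

For such $v$ and $\zeta\in[v,\zeta_0]$, repeated integration from $v$ yields
\begin{equation}\label{Unroll}
   F_j(\zeta)=F_j(v)+\sum_{i=1}^{j-1}\big(F_i(v)-F_i^*(p_{i+1})\big)\int_v^\zeta\sigma_{p_{i+1}}\dotsm\sigma_{p_j}+\int_v^\zeta\xi\,\sigma_{p_2}\dotsm\sigma_{p_j}.
\end{equation}
A term with $p_{i+1}=v$ has the coefficient $0$ and is omitted. Every remaining integral converges absolutely, because its first form is holomorphic at $v$ and the others have at most simple poles there. Put $\zeta=\zeta_0$. The left side vanishes, and $\int_v^{\zeta_0}\sigma_{p_{i+1}}\dotsm\sigma_{p_j}\in\cL_{j-i}$ by Lemma \ref{LemmaStart}. Thus \eqref{Unroll} expresses $F_j(v)$ by its last integral and by values of $F_i$, $1\le i<j$, on $\Pi\cap D$, with coefficients in $\cL_{j-i}$. By induction on $j$, $F_j(v)$ is a sum of terms $A'\int_{v'}^{\zeta_0}\xi\,\sigma_{p_2}\dotsm\sigma_{p_l}$ with $1\le l\le j$, $v'\in\Pi\cap D$ and $A'\in\cL_{j-l}$. Since $AA'\in\cL_{n-l}$, \eqref{Line} follows.
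\end{proof}

\section{Main results}\label{sec:Main}

Lemma \ref{LemmaLine} will be used twice, with a power of $\Log\zeta$ in Theorem \ref{TheoremL} and with a multiple of $\frac1\zeta$ in Theorem \ref{TheoremV}. Theorem \ref{TheoremArc} extends \eqref{Owen} to every $d$, and Theorem \ref{TheoremMain} combines the three.

\begin{theorem}\label{TheoremL}
If $m\ge0$ and $k\le2^{m+2}-3$, then $\cL_k(S)\subset\cI_m(S)$ for every semialgebraic set $S$.
\end{theorem}

\begin{proof}
We use induction on $k$, for all $m$ and $S$ at once. The case $k\le1$ is clear. Let $k\ge2$, hence $m\ge1$, and put $n=\lfloor k/2\rfloor$. Then $1\le n<k$ and $n-1\le2^{m+1}-3$, so the induction hypothesis gives
\begin{equation}\label{Hyp}
   \cL_n\subset\cI_m\quad\text{and}\quad\cL_{n-1}\subset\cI_{m-1}.
\end{equation}
It suffices to treat one function $L$ of weight $k$. By cutting the path, using \eqref{Chen} and shuffling, we may assume that each of its arguments satisfies \eqref{Cut} with $N=k+1$.

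If $k=2n+1$, name the arguments $\beta_0,\alpha_1,\beta_1,\dots,\alpha_n,\beta_n$ and let $J_0=\{0,\dots,n\}$. If $k=2n$, name them $\alpha_1,\beta_1,\dots,\alpha_n,\beta_n$, and let $\beta_0=0$ and $J_0=\{1,\dots,n\}$. In both cases \eqref{Narrow} holds, and integrating out the variables which belong to the $\beta_i$ gives
\begin{equation*}
   L=\int_{\Delta_n}\prod_{i\in J_0}y_i\;\prod_{i=1}^n\omega_{\alpha_i}(t_i).
\end{equation*}
With $l=\abs{J_0}$, the polarization identity reads
\begin{equation}\label{Polar}
   \prod_{i\in J_0}y_i=\tfrac{1}{l!}\sum_{J\subset J_0}(-1)^{l-\abs{J}}\Big(\sum_{i\in J}y_i\Big)^l .
\end{equation}
Omitting $y_i$ is the same as replacing $\beta_i$ by $0$. Hence each inner sum equals $2\Log Z$ for a list which again satisfies \eqref{Narrow}. It follows that $L$ is a rational combination of values $\mu(f)$, where $f=(\Log\zeta)^l$ and $\mu$ is basic of order $n$.

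Apply \eqref{Line}. Its first term lies in $\cI_0\,\cL_n\subset\cI_m$. With $\zeta=v+t(\zeta_0-v)$, each other term equals $\int_0^1F\,\xi$, where
\begin{equation*}
   F(z,t)=A\int_\zeta^{\zeta_0}\sigma_{p_2}\dotsm\sigma_{p_j}.
\end{equation*}
For $t\in(0,1)$, the segment $[\zeta,\zeta_0]$ contains no poles. Thus $F\in\cL_{n-j}\,\cL_{j-1}\subset\cL_{n-1}$ on $S\times(0,1)$, and $F\in\cI_{m-1}(S\times(0,1))$ by \eqref{Hyp}. The coefficient of $\dd t$ in $\xi$ belongs to $\cE(S\times(0,1))$, so it remains to verify the bound in Lemma \ref{LemmaInt}.

If $\re p=0$, then $\abs{\xi}\le\abs{\Log\zeta}^l\big(\frac{\abs{\dd\zeta}}{\abs{\zeta-p}}+\frac{\abs{\dd\zeta}}{\abs{\zeta+p}}\big)$. If $\re p>0$, put $M=1+\abs{\Log\zeta}+\abs{\Log p}$. We always have $\abs{f(\zeta)-f(p)}\le2M^l$. When $\abs{\zeta-p}\le\frac12\abs{\zeta}$, we also have
\begin{equation*}
   \abs{f(\zeta)-f(p)}\le lM^{l-1}\abs{\Log\zeta-\Log p}\le2lM^{l-1}\tfrac{\abs{\zeta-p}}{\abs{\zeta}} .
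\end{equation*}
Together they give $\abs{\xi}\le4lM^l\big(\frac{\abs{\dd\zeta}}{\abs{\zeta}}+\frac{\abs{\dd\zeta}}{\abs{\zeta+p}}\big)$. In both cases, the poles in the bound lie outside $D$, hence off the closed segment $[v,\zeta_0]$, and each fraction has the form $\abs{\omega_\beta}$. Lemma \ref{LemmaInt} gives $\int_0^1F\,\xi\in\cI_m$.
\end{proof}

Note that, by Lemma \ref{LemmaStart}, the theorem includes the usual series $\mathrm{Li}_{n_1,\dots,n_r}$ of weight $k$ in the open unit polydisc. It also includes all products of total weight $k$, which is why the step can be repeated without the variables of different factors adding up.

Next, the arctangents which replace the one in \eqref{Owen} are introduced. For $e_0<e_1<e_2<u$, let
\begin{equation}\label{Theta}
   \theta_{e_0,e_1,e_2}(u)=\arctan\sqrt{\tfrac{(e_1-e_0)(u-e_2)}{(e_2-e_1)(u-e_0)}},\qquad
   \dd\theta_{e_0,e_1,e_2}=\sqrt{\tfrac{e_1-e_0}{u-e_0}}\,\sqrt{\tfrac{e_2-e_1}{u-e_2}}\;\tfrac{\dd u}{2\,(u-e_1)} .
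\end{equation}
The value $e_0=-\infty$ is allowed, in which case $\frac{e_1-e_0}{u-e_0}$ is replaced by $1$. For $e_0<e_1<\dots<e_{2n}$ and $u<v$, write $\theta_i=\theta_{e_{2i-2},e_{2i-1},e_{2i}}$ and define the \emph{iterated arctangent} of order $n$ by
\begin{equation}\label{V}
   V(e_0,\dots,e_{2n};u,v)=\int_{\substack{u<u_1<\dots<u_n<v\\ u_i>e_{2i}}}\;\prod_{i=1}^n\dd\theta_i(u_i),
\end{equation}
with $V=1$ if $n=0$.

\begin{theorem}\label{TheoremV}
As a function of its finite arguments, the iterated arctangent \eqref{V} belongs to $\cL_n$.
\end{theorem}

\begin{proof}
First we show that
\begin{equation}\label{Path}
   \int_\gamma\dd\theta_{j+1}\dotsm\dd\theta_n\in\cL_{n-j}
\end{equation}
for a polygonal path $\gamma$ in $\mathbb{C}$ which has a bounded number of vertices, starts in $(e_{2n},\infty)$ and avoids all $e_i$, the square roots being continued along it. By \eqref{Chen} and renumbering, it suffices to treat $\dd\theta_1\dotsm\dd\theta_n$, $n\ge1$, along one segment $u=u_0+t(u_0'-u_0)$. Put $\ell_i(t)=\frac{u-e_{2i}}{u_0-e_{2i}}$, with $\ell_0=1$ if $e_0=-\infty$. After cutting as in \eqref{Cut}, we may assume \eqref{Narrow}. The $\ell_i$ are distinct.

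The function $g_i=\cot^2\theta_i$ is rational in $u$. It equals $-1$ only at $e_{2i-1}$, and on the segment $g_i=g_i(u_0)\,w_i$. With $c_i=-1/g_i(u_0)$ and $p=\sqrt{\ell_n(1)\,c_1\dotsm c_n}$, we get
\begin{equation*}
   \dd\theta_i=-\tfrac{1}{2\sqrt{g_i}}\dlog(1+g_i)=-\tfrac{1}{2\sqrt{g_i}}\dlog(w_i-c_i)\quad\text{and}\quad\prod_{i=1}^ng_i=(-1)^n\tfrac{Z^2}{p^2},
\end{equation*}
where the $i^{th}$ factor is taken at $t_i$. The integral is therefore $\epsilon\,2^{-n}\mu(f)$, where $\mu$ is basic with the pole $p$, $f=\frac p\zeta$ and $\epsilon^4=1$. Along a segment, $\sqrt{g_i}$ is multiplied by the quotient of the principal roots of $\ell_{i-1}$ and $\ell_i$. Hence all branches are semialgebraic and $\epsilon$ is piecewise constant. In \eqref{Line}, we have
\begin{equation*}
   f^*(p)=1,\quad\xi=-2\dlog(\zeta+p)\quad\text{if }\re p>0,\qquad
   f^*(p)=0,\quad\xi=\dlog\tfrac{\zeta-p}{\zeta+p}\quad\text{if }\re p=0 .
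\end{equation*}
By Lemma \ref{LemmaStart}, every term of \eqref{Line} belongs to $\cL_n$, which proves \eqref{Path}.

Now use induction on $n$, and let $n\ge1$. If $v\le e_{2n}$, then $V=0$. If $u>e_{2n}$, then \eqref{Path} applies to the segment $[u,v]$. Let $u\le e_{2n}<v$ and $V_i(v)=V(e_0,\dots,e_{2i};u,v)$. Then $V_0=1$ and $V_i(v)=\int_{\max\{u,e_{2i}\}}^vV_{i-1}\,\dd\theta_i$, so $V_i$ extends holomorphically to $\mathbb{C}\setminus(-\infty,e_{2i}]$.

Let $\gamma$ run from $v$ once around the square with the opposite vertices $v$ and $\frac12(e_{2n-1}+e_{2n})$. On the closed square, $V_0,\dots,V_{n-1}$ are holomorphic, and $V_{n-1}\,\dd\theta_n=(\zeta-e_{2n})^{-\frac12}\psi(\zeta)\,\dd\zeta$ with a holomorphic $\psi$. Hence $V_n$ is $\sqrt{\zeta-e_{2n}}$ times a holomorphic function and changes its sign along $\gamma$. Integrating the system $\dd V_i=V_{i-1}\,\dd\theta_i$ along $\gamma$, we obtain
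\begin{equation*}
   -V_n(v)=V_n(v)+\sum_{j=0}^{n-1}V_j(v)\int_\gamma\dd\theta_{j+1}\dotsm\dd\theta_n .
\end{equation*}
The induction hypothesis and \eqref{Path} give $V_n(v)\in\cL_n$.
\end{proof}

Let $S_d$ be the semialgebraic set of all pairs $(x,R)$, where $x\in\mathbb{R}^d$ and $R$ is a positive definite correlation matrix of order $d$.

\begin{theorem}\label{TheoremArc}
Let $d\ge2$ and $n=\lfloor d/2\rfloor$. Then $\Phi_R^d(0)\in\cL_n$. Piecewise on $S_d$, and for all $\tau\ge0$, the difference $\Phi_R^d(\tau x)-\Phi_R^d(0)$ is a finite sum of terms
\begin{equation}\label{Terms}
   A\,P(\tfrac12,\tfrac12\tau^2s)\qquad\text{and}\qquad\int_{e_2}^vP(a,\tfrac12\tau^2u)\,C(u)\,\dd\theta_{e_0,e_1,e_2}(u).
\end{equation}
Here $a\in\{\frac12,1\}$, $s>0$ and $0<e_2<v$. The data $s$, $e_i$ and $v$ are semialgebraic in $(x,R)$, with $e_0=-\infty$ allowed, $A\in\cL_n$ as a function of $(x,R)$, and $C\in\cL_{n-1}$ as a function of $(x,R,u)$. None of them depends on $\tau$.
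\end{theorem}

\begin{proof}
We have $G(s_0,s_1;\tau)=\frac12P\big(\frac12,\frac12\tau^2(s_1-s_0)\big)$. For $k=2$, \eqref{G} is the normal measure of a right triangle. Polar coordinates and the substitution $u-s_0=\frac{s_1-s_0}{\cos^2\theta}$ give
\begin{equation}\label{G2}
   G(s_0,s_1,s_2;\tau)=\tfrac{1}{2\pi}\int_{s_1}^{s_2}P\big(1,\tfrac12\tau^2(u-s_0)\big)\,\dd\theta_{-\infty,s_0,s_1}(u),
\end{equation}
which is \eqref{Owen} with $h=a_1\tau$ and $r=a_2/a_1$. Insert \eqref{G2} into $G(s_0,\dots,s_3;\tau)=\int_0^\tau a_1\varphi(a_1t)\,G(s_1,s_2,s_3;t)\,\dd t$. Since
\begin{equation*}
   \int_0^\tau a_1\varphi(a_1t)\,e^{-\frac12t^2(u-s_1)}\,\dd t=\sqrt{\tfrac{s_1-s_0}{u-s_0}}\;G(s_0,u;\tau),
\end{equation*}
and since by \eqref{Theta} this square root turns $\dd\theta_{-\infty,s_1,s_2}$ into $\dd\theta_{s_0,s_1,s_2}$, we get the case $k=3$ of
\begin{equation}\label{Gk}
   \begin{split}
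      2\pi\,G(s_0,\dots,s_k;\tau)&=\theta_{-\infty,s_{k-2},s_{k-1}}(s_k)\;G(s_0,\dots,s_{k-2};\tau)\\
      &\quad-\int_{s_{k-1}}^{s_k}G(s_0,\dots,s_{k-3},u;\tau)\,\dd\theta_{s_{k-3},s_{k-2},s_{k-1}}(u).
   \end{split}
\end{equation}
Applying this case to the three innermost integrations in \eqref{G} proves \eqref{Gk} for all $k\ge3$.

Let $s_0=0$ and $k\ge2$. Apply \eqref{Gk} repeatedly to the function under the integral sign, until it has one or two integrations left. The result is
\begin{equation}\label{Gsum}
   G(s_0,\dots,s_k;\tau)=K_k+\sum_{1\le j<k/2}\tfrac{(-1)^{j-1}}{(2\pi)^j}\,V(-\infty,s_{k-2j},\dots,s_{k-1};0,s_k)\;G(s_0,\dots,s_{k-2j};\tau),
\end{equation}
where, for $k=2l$ and $k=2l+1$ respectively,
\begin{equation}\label{K}
   \begin{split}
      K_k&=\tfrac{(-1)^{l-1}}{(2\pi)^l}\int_{s_1}^{s_k}P(1,\tfrac12\tau^2u)\,V(s_1,\dots,s_{k-1};u,s_k)\,\dd\theta_{-\infty,0,s_1}(u),\\
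      K_k&=\tfrac{(-1)^l}{2\,(2\pi)^l}\int_{s_2}^{s_k}P(\tfrac12,\tfrac12\tau^2u)\,V(s_2,\dots,s_{k-1};u,s_k)\,\dd\theta_{0,s_1,s_2}(u).
   \end{split}
\end{equation}
The iterated arctangents have the order $j$ in \eqref{Gsum} and $l-1$ in \eqref{K}. Put $K_1=G(0,s_1;\tau)$. Theorem \ref{TheoremV} and induction on $k$ give
\begin{equation}\label{GK}
   G(s_0,\dots,s_k;\tau)=\sum_{0\le j<k/2}A_j\,K_{k-2j}\qquad(k\ge1),
\end{equation}
with $A_j\in\cL_j$ independent of $\tau$.

If $\tau\to\infty$, the gamma factors tend to $1$ and the integrals in \eqref{K} become iterated arctangents of order $l$. Hence $G(s_0,\dots,s_k;\infty)\in\cL_{\lfloor k/2\rfloor}$. Put $x=(1,\dots,1)$ in \eqref{Expansion} and let $\tau\to\infty$, so that the left side tends to $1$. Since $\lfloor\frac k2\rfloor+\lfloor\frac{d-k}2\rfloor\le\lfloor\frac d2\rfloor$, induction on $d$, starting from $\Phi^0=1$, shows that $\Phi_R^d(0)\in\cL_{\lfloor d/2\rfloor}$.

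Finally, insert \eqref{GK} into \eqref{Expansion}. A term with $K_1$ is of the first type in \eqref{Terms}. A term with $K_{k-2j}$, $k-2j\ge2$, is of the second type, and the weight of its factor $C$ is at most $\big(\lfloor\frac{k-2j}2\rfloor-1\big)+j+\lfloor\frac{d-k}2\rfloor\le n-1$.
\end{proof}

Call a real function \emph{elementary} if it is a polynomial with rational coefficients in $\frac1\pi$ and in functions $g$, $\arctan g$ and, for positive $g$, $\log g$, where $g$ is real and semialgebraic. The real part of every element of $\cE$ is elementary, because $\Log g=\log\abs{g}+4\mathrm{i}\arctan\frac{\im g^{1/4}}{\re g^{1/4}}$ with the principal fourth root.

\begin{theorem}\label{TheoremMain}
Let $d\ge2$ and $m=\lceil\log_2(d+3)\rceil-2$. There are elementary functions $E_0,\dots,E_N$ and positive semialgebraic functions $q_1,\dots,q_N$ on $S_d\times(0,1)^m$, and numbers $\kappa_j\in\{\frac12,1\}$, such that
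\begin{equation}\label{Final}
   \Phi_R^d(\tau x)=\int_{(0,1)^m}\Big(E_0(x,R,t)+\sum_{j=1}^NE_j(x,R,t)\,P\big(\kappa_j,\tau^2q_j(x,R,t)\big)\Big)\,\dd t
\end{equation}
for all $(x,R)\in S_d$ and $\tau\ge0$. For every $(x,R)$, each $E_j$ is absolutely integrable in $t$.
\end{theorem}

\begin{proof}
We have $m\ge1$ and $d\le2^{m+2}-3$, so $n=\lfloor d/2\rfloor\le2^{m+1}-2$. Theorem \ref{TheoremL} gives $\cL_n\subset\cI_m$ and $\cL_{n-1}\subset\cI_{m-1}$. The first inclusion settles $\Phi_R^d(0)$ and the terms of the first type in \eqref{Terms}.

In a term of the second type, substitute $u=e_2+(v-e_2)\,t_1^2$. By \eqref{Theta}, $\frac{\dd\theta}{\dd t_1}$ is semialgebraic, and it is bounded on $(0,1)$ for fixed $(x,R)$. By the second inclusion, $C=\int_{(0,1)^{m-1}}E\,\dd t_2\dotsm\dd t_m$, where $E\in\cE$ and the integral of $\abs{E}$ is a moderate function of $(x,R,t_1)$. This function is integrable in $t_1$ by Lemma \ref{LemmaInt} with $\beta=1$. Hence $E\,\frac{\dd\theta}{\dd t_1}$ is absolutely integrable over $(0,1)^m$. As $0\le P\le1$, Fubini's theorem puts the term in the form required by \eqref{Final}, with $q_j=\frac u2$.

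Outside the member of the partition on which a term occurs, set $E_j=0$ and $q_j=1$. Adding all terms and taking real parts completes the proof.
\end{proof}

Setting $\tau=1$ and using \eqref{Gamma} gives \eqref{Main}. Note that no pair $(x,R)\in S_d$ is excluded, and that probabilities of bounded rectangles follow by inclusion and exclusion with the same $m$.

\begin{corollary}\label{CorOrthant}
Let $d\ge2$. For positive definite $R$, the orthant probability $\Phi_R^d(0)$ is an absolutely convergent integral of an elementary function of $(R,t)$ over the unit cube of dimension $\lceil\log_2(\lfloor d/2\rfloor+3)\rceil-2$.
\end{corollary}

\begin{proof}
Combine the first assertion of Theorem \ref{TheoremArc} with Theorem \ref{TheoremL}, and take real parts.
\end{proof}

\begin{corollary}\label{CorStudent}
Let $d\ge2$, $(x,R)\in S_d$ and $\nu>0$, and let $F_\nu$ be the univariate Student cdf with $\nu$ degrees of freedom. The central $d$-variate Student cdf with the parameters $R$ and $\nu$ at the point $x$ equals the right side of \eqref{Final}, with $P(1,\tau^2q_j)$ replaced by $1-(1+\frac{2q_j}\nu)^{-\frac\nu2}$ and $P(\frac12,\tau^2q_j)$ by $2F_\nu(\sqrt{2q_j}\,)-1$.
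\end{corollary}

\begin{proof}
This cdf is the expectation of $\Phi_R^d(\tau x)$ when $\nu\tau^2$ has the $\chi_\nu^2$ distribution. The $E_j$ are integrable and do not depend on $\tau$, so the expectation can be taken inside \eqref{Final}. The expectations of the two functions \eqref{Gamma} at $\tau^2q_j$ are the stated ones.
\end{proof}

\section{Recursion and the number of integration variables}\label{sec:Recursion}

The proofs describe a construction of the integrand in three steps.
\begin{enumerate}
   \item Expand $\Phi_R^d(x)$ by \eqref{Expansion} and \eqref{Gsum}. The gamma factor takes one variable and leaves iterated arctangents of total order at most $\lfloor d/2\rfloor-1$ under that integral.
   \item Convert the iterated arctangents to polylogarithms by \eqref{Line} with $f=\frac p\zeta$. This takes no variable.
   \item While the remaining weight $k$ exceeds $1$, shuffle all products, polarize by \eqref{Polar} and apply \eqref{Line}. Each pass takes one variable and leaves the weight $\lfloor k/2\rfloor-1$ under the new integral.
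\end{enumerate}
For example, if $d=29$, the weights left after the first, second and third variable are $13$, $5$ and $1$, and weight $1$ means logarithms. Table \ref{Table} compares the outcome with the classical reductions.

\begin{table}[h]
\caption{The largest $d$ covered by an integral in $m$ variables\label{Table}}
\begin{center}
\begin{tabular}{lrrrrrc}
\toprule
$m$&1&2&3&4&5&general\\
\midrule
Any $x$, Plackett's reduction&3&5&7&9&11&$2m+1$\\
Any $x$, Theorem \ref{TheoremMain}&5&13&29&61&125&$2^{m+2}-3$\\
\midrule
$x=0$, Childs and Sun&5&7&9&11&13&$2m+3$\\
$x=0$, Corollary \ref{CorOrthant}&11&27&59&123&251&$2^{m+3}-5$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Numeric issues and special cases}\label{sec:Numeric}

If $d\le5$, only the first step is needed, because the iterated arctangents in \eqref{K} have the order $0$ or $1$. For instance, with $\vartheta=\theta_{s_1,s_2,s_3}$,
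\begin{equation}\label{G4}
   \begin{split}
      G(0,s_1,\dots,s_4;\tau)&=\tfrac{1}{2\pi}\arctan\tfrac{a_4}{a_3}\;G(0,s_1,s_2;\tau)\\
      &\quad-\tfrac{1}{4\pi^2}\int_{s_1}^{s_4}\big(1-e^{-\frac12\tau^2u}\big)\big(\vartheta(s_4)-\vartheta(\max\{u,s_3\})\big)\,\dd\theta_{-\infty,0,s_1}(u).
   \end{split}
\end{equation}

The case $s_j=j$ and $\tau=\infty$ provides an independent check, since by symmetry \eqref{G} then equals $\frac{1}{2^kk!}$. For $k=3$, \eqref{Gk} gives $\frac1{2\pi}\big(\frac\pi8-\frac\pi{12}\big)=\frac1{48}$. For $k=4$, integration by parts and the substitution $u=3+y^2$ turn the integral in \eqref{G4} into
\begin{equation*}
   \int_0^1\frac{\arctan\sqrt{2+y^2}}{(1+y^2)\sqrt{2+y^2}}\,\dd y=\tfrac{5\pi^2}{96}
\end{equation*}
\citep{Ahmed2002}. The right side of \eqref{G4} is then $\frac1{64}-\frac5{384}=\frac1{384}$, as it should be.

For large $d$, a small number of variables does not by itself make the computation cheap. The expansion \eqref{Expansion} generally has more than $d!$ terms, and every pass of the third step multiplies their number. The terms have different signs, and the integrand may have jumps and integrable singularities. The construction has not been implemented, and no statement about running time or rounding errors is made.

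\section{Conclusion}

The link between Owen's $T$ function and the arctangent persists in every dimension, with iterated arctangents in place of the ordinary one and still with only one gamma factor in each term. Together with the recursion \eqref{Rec}, it lowers the number of integration variables in the nonsingular $d$-variate normal integral from linear to logarithmic in $d$. The same holds for the central Student integral and, through Corollary \ref{CorOrthant}, for volumes of spherical simplices.

Two questions are left open. Theorem \ref{TheoremMain} gives only an upper bound, and it is not known whether some fixed number of variables suffices for all $d$ with integrands of this kind. It is also not known how short the integrand can be made for moderate $d$, which will decide whether the double integrals for $6\le d\le13$ are useful in high-precision computation.

\end{document}
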